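# Density Ranking in Generative Conformal Prediction: From exp(r) to exp(√r) Samples for Rank-r Laws of Bounded χ²-Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative conformal methods return a union of balls around $K$ generated samples. Two tools have been proposed to keep such sets small for complex outputs: (i) learning the metric, and (ii) ranking the samples by nearest-neighbor density. We quantify what these tools can achieve when size is measured by a probability measure on outputs, as in the off-class rate.

Take any law with $r$ nonzero canonical correlations and bounded $\chi^2$-dependence, an exact generator, and a fixed coverage level. We construct an embedding in which ranking comes within $\varepsilon$ of the oracle size with $K=\exp(O(\sqrt r/\varepsilon))$ samples, whatever the output dimension. For one such law, balls of equal radius gain asymptotically nothing when $\log K=o(r)$, under every metric.

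In a $d$-dimensional Gaussian model with correlation $\mu/\sqrt d$, plain cosine distance suffices. We find the exact limiting size when $\log K\sim\kappa\sqrt d$, and show that keeping the $\sqrt K$ top-ranked samples is asymptotically optimal among all choices of cosine radii. In this model no metric improves the order $\sqrt d$ for the sum of the ball sizes. At fixed correlation, every metric and every choice of radii loses an exponential factor when $\log K=o(d)$.

## 1 Introduction

Conformal prediction [3] turns a black-box model into prediction sets with guaranteed coverage. When the model can only be sampled, probabilistic conformal prediction (PCP) [2] places balls of one calibrated radius around $K$ samples. Zheng and Zhu [1] refine this in ORCA, which ranks the samples by their average $m$-nearest-neighbor ($m$-NN) distance and gives each rank its own radius. On images, they find that ranking lowers the off-class rate under all four metrics they try, and that a learned metric works best. They leave the role of the metric in high dimension to future work.

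Their theory lets $K\to\infty$ in fixed dimension, so it does not say how many samples are needed. It also leaves open whether a good metric would make ranking unnecessary, and whether a more elaborate allocation would beat ranking. We show that ranking can take the square root of the exponent in the number of samples, and that no metric can replace it. The main contributions are:

1. *Oracle efficiency with a learned metric.* We bound the excess size of a ranked predictor by the sum of the leading canonical correlations divided by $\log K$, plus explicit error terms (Theorem 3.1). For rank $r$, bounded $\chi^2$-dependence and an exact generator, $\exp(O(\sqrt r/\varepsilon))$ samples give excess size $\varepsilon$.

2. *Exact optimality of density ranking.* In the weakly correlated Gaussian model with cosine distance, we compute the limiting size of the ranked predictor. No choice of radii does better, even with knowledge of the true law (Theorem 3.3).

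3. *No metric replaces ranking.* For a rank-$r$ law with $\chi^2=1$, and for the same Gaussian model, equal radii need $\exp(\Omega(r))$ and $\exp(\Omega(d))$ samples to gain anything (Theorem 4.1).

4. *Limits of learned metrics.* For Gaussian laws we prove a lower bound on the summed ball sizes that holds for all metrics and allocations. At fixed correlation it gives an exponential lower bound for the union itself (Theorem 4.2).

**Related Work.** The closest methods are ORCA and the high-density variant of PCP [2], which discards samples using the model's density. Later work adapts the radius to the input [4], clusters the samples [5], or varies their number across inputs [6]. Alkhatib and Tay [7] learn a score that excludes negative examples. Gao et al. [8] compete with the best ball or union of balls in high dimension, using ellipsoids that are not centered at samples. We know of no earlier sample bounds for this family of methods that range over all metrics, and of no earlier proof that ranking saves a superpolynomial factor.

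Several tools come from other fields. The scale $\exp(\sqrt d)$ occurs when majority is approximated by a DNF [9] and a ball by a polytope [10], following constructions of Talagrand and Nazarov. The Gaussian filter in the proof of Theorem 3.1 is the device of Rothvoss's proof [12] of Lovett's square-root-of-rank bound [11], and of locality-sensitive filtering [13]. What we add there is an embedding in which the $m$-NN ranking itself runs the filter, by means of hubness [14], and the resulting oracle inequality. Theorem 4.1 parallels the one-way communication bound for the index function [15]. Theorem 4.2 uses hypercontractivity as in lower bounds for similarity search [16].

## 2 Preliminaries

Let $(X,Y)$ take values in standard Borel spaces. Write $P_x$ for the law of $Y$ given $X=x$, and $Q_x$ for the generator. The generator is *exact* if $Q_x=P_x$. Given $X$, the samples $\hat Y_1,\dots,\hat Y_K$ are i.i.d. from $Q_X$ and independent of $Y$. There are $n$ i.i.d. calibration pairs.

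*Prediction Set Efficiency.* Fix a probability measure $\nu$ on the output space $\mathcal Y$ such that $L(x,y)=\frac{dP_x}{d\nu}(y)$ exists. Let $Y'\sim\nu$ be independent of everything else. For a random set $\mathcal C$ that is independent of $Y$ given $X$, put

$$\mathrm{Cover}(\mathcal C)=\Pr(Y\in\mathcal C),\qquad \mathrm{Size}(\mathcal C)=\Pr(Y'\in\mathcal C).$$

For uniform $\nu$, Size is normalized volume. For the marginal $\nu=P_Y$, it is the probability of including the response to an unrelated input, which is the analogue of the off-class rate in [1].

The oracle size $\mathrm{OPT}_\alpha$ is the least size of any such set, of any shape, with coverage at least $1-\alpha$. Size $1-\alpha$ is trivial, since it is attained by returning $\mathcal Y$ with probability $1-\alpha$.

*Metrics and allocations.* A *distance* is any measurable symmetric function $D\ge0$. As with a stochastic encoder, it may also depend on independent random tags attached to the responses. An *allocation* chooses a ball $\mathcal B_k=\{y:D(y,\hat Y_k)\le R_k\}$, possibly empty, for each $k$, and returns $\mathcal C=\bigcup_k\mathcal B_k$. The radii may depend on the true law, on $X$, on all samples and on the calibration data. The additive objective of [1] corresponds to

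$$\mathrm{Sum}(\mathcal C)=\mathbb E\sum_k\nu(\mathcal B_k).$$

*Rank.* Suppose $\nu=P_Y$ and the $\chi^2$-dependence $\chi^2=\mathbb E(L(X,Y')-1)^2$ is finite. The singular value decomposition gives

$$L(x,y)=1+\sum_i\sigma_i f_i(x)\varphi_i(y),\tag{1}$$

with orthonormal $f_i$ and $\varphi_i$. The $\sigma_i$ are the (nonlinear) canonical correlations, and $\sum_i\sigma_i^2=\chi^2$. The *rank* is the number of nonzero $\sigma_i$.

*Gaussian model.* Here $X,Z\sim\mathcal N(0,I_d)$ are independent, and

$$Y=\rho X+\sqrt{1-\rho^2}\,Z,\qquad \nu=P_Y=\mathcal N(0,I_d).\tag{2}$$

We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

## 3 Proposed Method

Our upper bounds use ORCA with a step allocation, which we call the *ranked predictor*. Its inputs are a distance $D$ and a cutoff $J$. All proofs are deferred to Appendix A.

### 3.1 Ranking, Allocation and Calibration

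> **Stage 1: Sampling and ranking.** Draw $K$ samples and set $m=\lceil\sqrt K\rceil$. Order them as $\hat Y_{(1)},\dots,\hat Y_{(K)}$ by increasing average distance to the $m$ nearest other samples, breaking ties at random.
>
> **Stage 2: Coverage allocation.** Keep the first $J$ ranks. Give $y$ the score $\min_{j\le J}D(y,\hat Y_{(j)})$.
>
> **Stage 3: Calibration.** Let $\hat R$ be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest calibration score, or $\infty$ if that index exceeds $n$. Return all $y$ with score at most $\hat R$.

The scores are exchangeable, so $\mathrm{Cover}\ge1-\alpha$ for every generator and distance [1, 3]. It remains to study the size.

### 3.2 Oracle Efficiency with a Learned Metric

Let $\varphi_1,\dots,\varphi_r$ be any orthonormal features in $L^2(\nu)$, and let $M\ge1$ satisfy $\mathbb E\varphi_i(\hat Y_1)^2\le M$ for all $i$. Define

$$\theta_i(x)=\int\varphi_i\,dQ_x,\qquad \sigma_i^2=\mathbb E\,\theta_i(X)^2,\qquad \Delta=\mathbb E\Big|L(X,Y')-1-\sum_{i\le r}\theta_i(X)\varphi_i(Y')\Big|.$$

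The term $\Delta$ collects the errors of the features and of the generator.

**Theorem 3.1 (Oracle Inequality for Ranking).** *There is a universal constant $C$ with the following property. For all $\alpha\in(0,1)$ and $K,n\ge2$, there is a randomized embedding $f$ of $\mathcal Y$ into a finite-dimensional unit sphere such that the ranked predictor with $D(y,y')=1-\langle f(y),f(y')\rangle$ and $J=\lceil K^{1/8}\rceil$ satisfies*

$$\mathrm{Size}\le\mathrm{OPT}_\alpha+\frac C\alpha\left[\Delta+\frac{1+\sum_{i\le r}\sigma_i}{\log K}+\frac{r\sqrt M}{K^{1/4}}+\sqrt{\frac{\log n}{n}}\right].$$

*If $\nu$ has no atoms and $Q_x\ll\nu$, then $f$ can be taken deterministic.*

The embedding depends on the law, but not on the input. The input reaches the prediction set only through the samples.

For an exact generator and the features in (1), we have $M=1$, $\Delta\le(\sum_{i>r}\sigma_i^2)^{1/2}$ and $\sum_{i\le r}\sigma_i\le\chi\sqrt r$. So $K$ ranked samples resolve on the order of $(\log K)^2$ features.

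**Corollary 3.2.** *Suppose the generator is exact, $\nu=P_Y$, and the law has rank $r\ge1$. For $\varepsilon\in(0,1)$, the predictor of Theorem 3.1 has $\mathrm{Size}\le\mathrm{OPT}_\alpha+\varepsilon$ whenever*

$$\log K\ge C'(1+\chi)\sqrt r/(\alpha\varepsilon)\qquad\text{and}\qquad n\ge C'(\alpha\varepsilon)^{-3},$$

*where $C'$ is universal.*

### 3.3 Asymptotics and Optimality of Ranking

The embedding above is built for the purpose. In a Gaussian latent space, the same square root appears with no embedding at all.

Let $N$ be standard normal, and let $G$ be an independent Gumbel variable, so that $\Pr(G\le y)=\exp(-e^{-y})$. For $\mu,\kappa>0$, define $q$ and $\Psi(\kappa)$ by

$$\Pr\big(\kappa(N+\mu)+G\ge q\big)=1-\alpha,\qquad \Psi(\kappa)=\Pr(\kappa N+G\ge q).$$

**Theorem 3.3 (Exact Limit).** *Consider model (2) with $\rho=\mu/\sqrt d$ and cosine distance, for fixed $\mu>0$ and $\alpha\in(0,1)$. Let the generator have the form (2) with correlation $\mu'/\sqrt d$, where $d^{-C_0}\le\mu'\le C_0$ for some constant $C_0$. Let $d,n\to\infty$ with $\log K/\sqrt d\to\kappa\in(0,\infty)$.*

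*(a) The ranked predictor with $J=\lceil\sqrt K\rceil$ has $\mathrm{Size}\to\Psi(\kappa)$.*

*(b) Every allocation with $\mathrm{Cover}\ge1-\alpha$ has $\liminf\mathrm{Size}\ge\Psi(\kappa)$.*

In this model $\log L(X,Y')$ converges in law to $\mu N-\mu^2/2$, so $\mathrm{OPT}_\alpha\to\Phi(\Phi^{-1}(1-\alpha)-\mu)$. The curve $\Psi$ tends to this oracle value as $\kappa\to\infty$, and to the trivial value $1-\alpha$ as $\kappa\to0$. It does not depend on $\mu'$. After ranking, a generator with a polynomially weak signal is as good as the exact one.

## 4 Lower Bounds for Every Metric

In this section the generator is exact and $\nu=P_Y$. We first consider *equal radii*. The common radius may be any function of $X$ and of randomness independent of $(X,Y,\hat Y_1,\dots,\hat Y_K)$ and their tags. This includes PCP and versions that adapt the radius to the input using separate samples.

**Theorem 4.1 (No Metric Replaces Ranking).** *Consider a sequence of laws with bounded $\chi^2$, and numbers $\gamma>0$ such that*

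$$\mathbb E\Big(\int h\,dP_X\Big)^2\le\Big(\int h\,d\nu\Big)^{2-\gamma}\quad\text{for all measurable }h:\mathcal Y\to[0,1].\tag{3}$$

*If $\gamma\log(2K)\to0$, then $\mathrm{Cover}-\mathrm{Size}\to0$ for every sequence of distances and equal-radius allocations. This applies in particular to:*

*(a) $X=(i,s)$ uniform on $[r]\times\{\pm1\}$ and $Y$ uniform on $\{y\in\{\pm1\}^r:y_i=s\}$, when $r\to\infty$ and $\log K=o(r)$;*

*(b) model (2) with $\rho=\mu/\sqrt d$, when $d\to\infty$ and $\log K=o(d)$.*

The law in (a) has $L=1+sy_i$, rank $r$, $\chi^2=1$ and $\mathrm{OPT}_\alpha=(1-\alpha)/2$. By Corollary 3.2, ranking approaches the oracle once $\log K/\sqrt r\to\infty$. Equal radii stay at the trivial size as long as $\log K=o(r)$.

We next allow arbitrary radii.

**Theorem 4.2 (Limits of Learned Metrics).** *Consider model (2) with $\rho\in(0,1)$. Let $0<\delta<(1-\alpha)/2$, and put*

$$x=\log(K/\delta),\qquad \iota=-\tfrac d2\log(1-\rho^4)+\rho^2\big(\sqrt{2dx}+x\big).$$

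*For every distance and every allocation with $\mathrm{Cover}\ge1-\alpha$,*

$$\mathrm{Sum}\ge(1-\alpha-2\delta)^{1+\rho}\,e^{-\delta-\iota}\,\big(K\lceil x/\delta\rceil\big)^{-\rho}.\tag{4}$$

*Consequently, as $d\to\infty$:*

*(a) if $\rho=\mu/\sqrt d$ and $\log K/\sqrt d\to\kappa\in[0,\infty)$, then $\liminf\mathrm{Sum}\ge(1-\alpha)e^{-\kappa\mu}$;*

*(b) if $\rho$ is fixed and $\log K=o(d)$, then $\mathrm{Size}\ge(1+\rho^2)^{d/2-o(d)}\,\mathrm{OPT}_\alpha$.*

By (a), the additive objective stays trivial under every metric when $\log K=o(\sqrt d)$. By (b), no metric removes the curse of dimensionality once the dependence is strong.

## 5 Discussion and Future Work

Ranking and metric learning do different jobs. A suitable metric replaces the output dimension by the rank of the conditional law. At bounded $\chi^2$-dependence, ranking then reduces the worst-case sample exponent from at least order $r$ to at most order $\sqrt r$.

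Three limitations remain.

- Theorem 3.1 is an existence result. It does not show that a standard training procedure finds a comparable embedding.
- We prove that the order $\sqrt d$ is necessary for the union under cosine distance, and for the sum under every distance. We do not prove it for the union under every distance. That question concerns approximation by unions of combinatorial rectangles, as do the long-open lower bound problems for Arthur–Merlin communication [19].
- The lower bounds concern unions of balls around samples. The estimate $1+\frac1K\sum_{i,k}\varphi_i(\hat Y_k)\varphi_i(y)$ of $L$ has mean absolute error at most $\Delta+\sqrt{rM/K}$, so sets of other shapes can use far fewer samples.

## Appendix A: Proof

Auxiliary notation is local to each proof. Besides standard concentration inequalities, we use two classical results.

**Hypercontractivity [17].** If $(U,V)$ is jointly Gaussian with all canonical correlations at most $\rho$, and $f,g$ take values in $[0,1]$, then

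$$\mathbb Ef(U)g(V)\le\big(\mathbb Ef(U)\,\mathbb Eg(V)\big)^{1/(1+\rho)}.\tag{5}$$

**Normal comparison [18, Theorem 4.2.1].** If the $\zeta_k$ are jointly Gaussian standard normals whose pairwise correlations are at most $\bar r\le1/2$ in absolute value, then for all real $a_k$,

$$\Big|\Pr(\zeta_k<a_k\ \forall k)-\prod_k\Phi(a_k)\Big|\le\bar r\Big(\sum_ke^{-a_k^2/(2+2\bar r)}\Big)^2.\tag{6}$$

### A.1 Proof of Theorem 3.1

We may assume that $K$ exceeds a universal constant, since otherwise the bound is trivial. We first analyze an ideal set, and then realize it by ranking.

**Step 1: The ideal set.** The tag of a response has four independent parts:

- a type, which is *hub* with probability $4J^2/K$, *probe* with probability $2m/K$, and *ordinary* otherwise;
- a vector $g\sim\mathcal N(0,I_{r+2})$;
- a number $c$ uniform on $[0.4,0.5]$;
- a uniform unit vector $\xi\in\mathbb R^p$, with $p$ chosen later.

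Let $H$ be the number of hubs among the samples. Let $\mathcal G$ be the event that $2J^2\le H\le8J^2$ and there are at least $m$ probes. For large $K$, we have $\Pr(\mathcal G^c)\le1/K$ and $8J^2\le m/10$.

Put $s_i=(\sigma_i^2+2M/m)^{1/2}$ and $S=\sum_is_i$. For $\tau>0$, define vectors in $\mathbb R^{r+2}$ by

$$\psi(y)=\big(0,\,1,\,(\varphi_i(y)/\sqrt{s_i})_i\big),\qquad v_\tau(y)=\big(1,\,1-\tau,\,(\sqrt{s_i}\,\varphi_i(y))_i\big).$$

On $\mathcal G$, let $u$ and $\hat\theta_i$ be the averages of $\psi$ and $\varphi_i$ over the $m-H+1\ge m/2$ probes with the largest $c$. Then

$$\langle u,v_\tau(y)\rangle=\hat L(y)-\tau,\qquad\text{where }\hat L=1+\sum_i\hat\theta_i\varphi_i.$$

These probes are chosen by their tags alone. Given the tags, we therefore have $\mathbb E(\hat\theta_i-\theta_i)^2\le2M/m$ and $\mathbb E\hat\theta_i^2\le s_i^2$. Evaluating functions at $(X,Y')$, we obtain

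$$\mathbb E\big[|L-\hat L|;\mathcal G\big]\le\Delta+\sqrt{2rM/m},\qquad \mathbb E\big[|u||v_\tau|;\mathcal G\big]\le(2+S)(1+\tau).\tag{7}$$

Define $t$ by $\bar\Phi(t)=1/J$, so that $t^2\asymp\log K$. Call the $J$ hubs with the largest $\langle g,u\rangle$ *selected*. The ideal set $A_\tau$ is empty off $\mathcal G$. On $\mathcal G$, it contains every response of hub or probe type. It contains an ordinary $y$ exactly when some selected hub has $\langle g,v_\tau(y)\rangle\ge t|v_\tau(y)|$.

**Step 2: The ideal set approximates a level set.** Work on $\mathcal G$ with $Y'$ ordinary, and condition on everything except the hubs' vectors $g$. The number of hubs with $\langle g,u\rangle\ge t|u|$ is binomial with mean at least $2J$. So all selected hubs satisfy this inequality, except with probability $e^{-J/4}$. Condition also on the values $\langle g,u\rangle$, and assume that the inequality holds.

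Let $\gamma\in(-1,1)$ be the cosine between $u$ and $v_\tau(Y')$. The components of the vectors $g$ orthogonal to $u$ are still independent standard Gaussians. We use the bound $\bar\Phi(a+b)\le e^{-ab}\bar\Phi(a)$ for $a,b\ge0$.

If $\gamma\le0$, the probability that $Y'\in A_\tau$ is at most $J\bar\Phi(t+|\gamma|t)\le e^{-|\gamma|t^2}$.

If $\gamma>0$, each selected hub accepts $Y'$ independently, with probability at least

$$\bar\Phi\Big(\frac{t(1-\gamma)}{\sqrt{1-\gamma^2}}\Big)\ge\bar\Phi\big(t(1-\gamma/2)\big)\ge\frac{e^{\gamma t^2/4}}J.$$

The probability that $Y'\notin A_\tau$ is then at most $\exp(-e^{\gamma t^2/4})\le e^{-\gamma t^2/4}$.

Consider the loss $\ell(w)=(w-\tau)_+-(w-\tau)\mathbf 1\{Y'\in A_\tau\}$. In both cases, $\ell(\hat L)$ has conditional mean at most

$$|u||v_\tau|\,|\gamma|e^{-|\gamma|t^2/4}\le2|u||v_\tau|/t^2.$$

The function $\ell$ is 1-Lipschitz, and $\ell(L)\le L+\tau$. Given $X$ and the untagged value of $Y'$, the events we excluded have probability $O(K^{-1/2})$. Hence (7) gives, for every $\tau>0$,

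$$\mathrm{Cover}(A_\tau)-\tau\,\mathrm{Size}(A_\tau)\ge\mathbb E(L-\tau)_+-(1+\tau)\epsilon,\tag{8}$$

where $\epsilon=C_1\big[\Delta+(1+\sum_i\sigma_i)/\log K+r\sqrt MK^{-1/4}\big]$ and $C_1$ is universal. On the other hand, every random set satisfies $\mathrm{Cover}-\tau\,\mathrm{Size}\le\mathbb E(L-\tau)_+$.

**Step 3: Choice of level.** Let $\delta=4\sqrt{\log n/n}$. We may assume $\delta\le\alpha/4$ and $\epsilon\le\alpha/8$. At $\tau=\alpha/4$, inequality (8) and $\mathbb E(L-\tau)_+\ge1-\tau$ give $\mathrm{Cover}(A_\tau)\ge1-\alpha+\delta$. The coverage is continuous in $\tau$, because selection does not involve $\tau$ and ties at the threshold have probability zero. There are two cases.

- *The coverage equals $1-\alpha+\delta$ at some $\tau\ge\alpha/4$.* Take the oracle set and replace it by $\mathcal Y$ with probability $\delta/\alpha$. This set has at least the same coverage. Comparing with it in (8) gives $\mathrm{Size}(A_\tau)\le\mathrm{OPT}_\alpha+(\delta+5\epsilon)/\alpha$.
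- *The coverage exceeds $1-\alpha+\delta$ for all $\tau\ge\alpha/4$.* Then (8) with $\tau=1/\epsilon$ gives $\mathrm{Size}(A_\tau)\le3\epsilon$.

Fix the resulting $\tau$.

**Step 4: The embedding.** Work in the orthogonal sum $\mathbb Re\oplus\mathbb R^{r+2}\oplus\mathbb R^p$, where $|e|=1$. Map a hub to

$$f=(e+\lambda g)/\sqrt{1+\lambda^2|g|^2}.$$

Map any other response to $f=c'e+a+\sqrt{1-c'^2-|a|^2}\,\xi$, where

$$(c',a)=\Big(c,\ \frac{\psi(y)}{10\max\{B,|\psi(y)|\}}\Big)\ \text{for a probe},\qquad (c',a)=\Big(0,\ \frac{v_\tau(y)}{10|v_\tau(y)|}\Big)\ \text{for an ordinary response}.$$

Choose $B$ and $p$ so large that, with probability at least $1-\delta/8$, all samples have $|\psi|\le B$ and all pairs of samples have $|\langle\xi,\xi'\rangle|\le0.01$. Fix an outcome in this event and in $\mathcal G$, and let $\lambda\to0$. The inner product of two embedded samples is

- $1-O(\lambda^2)$ for two hubs;
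- $c'+\lambda\langle g,a\rangle+O(\lambda^2)$ for a hub and a non-hub;
- at most $0.27$ for two non-hubs.

So the $m$ nearest neighbors of a hub are the other hubs and the probes that define $u$. Its inner products with them sum to

$$(\text{a term common to all hubs})+\frac{\lambda(m-H+1)}{10B}\langle g,u\rangle+O(\lambda^2).$$

Their average is at least $0.4-O(\lambda)$. For a non-hub, the corresponding average is at most $0.27+0.5H/m+O(\lambda)\le0.32+O(\lambda)$. Almost surely, for small $\lambda$, the first $J$ ranks are therefore exactly the selected hubs.

Let $\mathcal C_0$ be the set of responses with score at most $R_0=1-\lambda t/10$. By the same formulas, for almost every such outcome and all small $\lambda$, a test response lies in $\mathcal C_0$ exactly when it lies in $A_\tau$. This holds for both $Y$ and $Y'$. By dominated convergence, some $\lambda>0$ gives

$$\mathrm{Cover}(\mathcal C_0)\ge1-\alpha+\tfrac34\delta,\qquad \mathrm{Size}(\mathcal C_0)\le\mathrm{Size}(A_\tau)+\tfrac1K+\tfrac14\delta.\tag{9}$$

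**Step 5: Removing the tags.** This step is needed only for the last claim of the theorem. Let $\eta=\delta/(4K+4)$. By martingale convergence, there is a finite partition of $\mathcal Y$ such that $L$ and $dQ_x/d\nu$ are within $\eta$, in $L^1(P_X\otimes\nu)$, of their averages over the cells.

Since $\nu$ has no atoms, there is a measurable map $T$ that sends $\nu$ on each cell to the product of $\nu$ on that cell with the tag law. It does the same to any measure whose density is constant on the cells. Hence the images under $T$ of the samples and the test response are within $(K+1)\eta$, in total variation and jointly with $X$, of their tagged versions. Replacing $f$ by $f\circ T$ costs at most $\delta/4$ in each part of (9).

**Step 6: Calibration.** Each calibration score is at most $R_0$ with probability at least $1-\alpha+\delta/2$. Hoeffding's inequality gives

$$\Pr(\hat R>R_0)\le\exp\big(-2n(\delta/2-1/n)^2\big)\le n^{-2}.$$

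So the calibrated size is at most $\mathrm{Size}(\mathcal C_0)+n^{-2}$. Together with Step 3 and (9), this proves the theorem. ∎

### A.2 Proof of Theorem 3.3

Condition on $X$. It suffices to work along an arbitrary sequence with $|X|/\sqrt d\to1$, and to rotate $X$ onto the first axis. Cosine distance depends only on directions. The directions of $Y'$, $Y$ and $\hat Y_k$ are those of $\mathcal N(be_1,I_d)$, with $b=0$, $b\to\mu$ and $b=b'\sim\mu'$, respectively.

Put $\bar c=\sqrt{\log K/d}\asymp d^{-1/4}$. We write "w.h.p." for "with probability tending to one".

**Tail estimates.** Let $\xi$ be the first coordinate of the direction of $\mathcal N(be_1,I_{d'})$, where $d'\in\{d-1,d\}$ and $b=O(1)$. Its density at $c$ is proportional to $(1-c^2)^{(d'-3)/2}\,\mathbb Ee^{bc|Z|}$, with $Z\sim\mathcal N(0,I_{d'})$. Under a bounded exponential tilt, $|Z|$ has mean $O(\sqrt d)$. So the logarithmic derivative of the density is $-(d'-3)c/(1-c^2)+O(\sqrt d)$.

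Integrating, we find that for $c\asymp\bar c$ both tails of $\xi$ are $\exp(-(1+o(1))dc^2/2)$, and the hazard rate at $c$ is $(1+o(1))dc$. In particular, if $\Pr(\xi\ge c_0)=K^{-1/2+o(1)}$, then $c_0\sim\bar c$, and uniformly for bounded $a$,

$$\Pr\big(\xi\ge c_0+a/(d\bar c)\big)\sim e^{-a}\Pr(\xi\ge c_0).\tag{10}$$

#### Part (a)

Write the direction of sample $k$ as $w_k=(c_k,\sqrt{1-c_k^2}\,\omega_k)$. The $\omega_k$ are i.i.d. uniform unit vectors in $\mathbb R^{d-1}$, independent of the $c_k$. Define $c_*$ by $\Pr(c_1\ge c_*)=J/K$. Let $S_*=\{k:c_k\ge c_*\}$, and let $S$ be the set of the $J$ top-ranked samples.

**Step 1: The population statistic increases with $c$.** For a fixed unit vector $w$ with first coordinate $c$, let $F(c,x)=\Pr(\langle w,w_1\rangle\ge x)$. With $p=m/(K-1)$, put

$$T(c)=-1+\int_{-1}^1\min\{1,F(c,x)/p\}\,dx.$$

This is the largest conditional mean of $\langle w,w_1\rangle$ on an event of probability $p$.

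Suppose $w'$ has a smaller first coordinate than $w$. The reflection that swaps them maps $\{\langle w',\cdot\rangle\ge x>\langle w,\cdot\rangle\}$ onto $\{\langle w,\cdot\rangle\ge x>\langle w',\cdot\rangle\}$, and it raises the first coordinate of each such point. The spherical density of $w_1$ increases in that coordinate. So $F(c,x)$ and $T(c)$ are nondecreasing in $c$.

To get a quantitative gap, represent $\langle w,w_1\rangle$ as

$$\frac{N+b'c}{\sqrt{(N+b'c)^2+V_c}},$$

where $V_c$ is an independent chi-squared variable with $d-1$ degrees of freedom and noncentrality $b'^2(1-c^2)$. Couple $c=c_*$ and $c=c_*+1/d$ with the same $N$ and with $V_{c_*+1/d}\le V_{c_*}$. On the upper $p$-tail event for $c_*$, the numerator is nonnegative, so the ratio increases. It increases by $\Omega(b'd^{-3/2})$ unless $|N|>\sqrt d/2$ or $V_{c_*}\notin[d/2,2d]$. These exceptions have probability $e^{-\Omega(d)}=o(p)$. Hence

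$$T(c_*+1/d)-T(c_*)\ge d^{-O(1)}.\tag{11}$$

**Step 2: Ranking recovers $S_*$.** The average $m$-NN distance of sample $k$ is $1-\hat T_k$, where

$$\hat T_k=-1+\int_{-1}^1\min\{1,N_k(x)/m\}\,dx,\qquad N_k(x)=\#\{l\ne k:\langle w_k,w_l\rangle\ge x\}.$$

Given $w_k$, the count $N_k(x)$ is binomial. Let $\epsilon=m^{-1/3}$. By Bernstein's inequality, at each $x$ the integrands of $\hat T_k$ and $T(c_k)$ differ by more than $\epsilon$ with probability at most $2e^{-m\epsilon^2/3}$. Integration and Markov's inequality give

$$\Pr\big(|\hat T_k-T(c_k)|>3\epsilon\big)\le4\epsilon^{-1}e^{-m\epsilon^2/3}=o(1/K).$$

Since $\epsilon$ is smaller than every power of $1/d$, (11) shows that w.h.p. every member of $S_+=\{k:c_k\ge c_*+1/d\}$ outranks every sample outside $S_*$. So either $S\supseteq S_+$ or $S\subseteq S_*$. By (10), both $S_+$ and $S_*$ have $(1+o(1))J$ elements. Thus $|S\triangle S_*|=o(J)$ w.h.p.

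**Step 3: The limit of the score.** Write the test direction as $U=(z/\sqrt d,\sqrt{1-z^2/d}\,\omega)$, with $\omega$ uniform and independent of $z$. The variable $z$ converges in law to $N$ for $Y'$, and to $N+\mu$ for $Y$. Define $v_*$ by $\Pr(\langle\omega,\omega_1\rangle\ge v_*)=1/J$.

Let $c_k=\ell_k\bar c$. For bounded $\ell_k,z,y$, the event $\langle U,w_k\rangle\ge v_*+y/(d\bar c)$ reads

$$\langle\omega,\omega_k\rangle\ge v_*+\frac{y-\kappa\ell_kz+\kappa^2\ell_k^2/2+o(1)}{d\bar c}.$$

By (10), its probability over either $\omega$ or $\omega_k$ is

$$(1+o(1))\,J^{-1}\exp\big(\kappa\ell_kz-\kappa^2\ell_k^2/2-y\big).\tag{12}$$

W.h.p. all $|\ell_k|\le2$. Taking probability over $\omega$, the samples in $S\triangle S_*$ therefore contribute $o(1)$.

Given the test point and the $c_k$, the events for $k\in S_*$ are independent. By (10), all but $o(J)$ of these samples have $\ell_k=1+o(1)$. So the variable

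$$W=d\bar c\Big(\max_{k\in S}\langle U,w_k\rangle-v_*\Big)+\kappa^2/2$$

satisfies $\Pr(W<y\mid z)\to\exp(-e^{\kappa z-y})$, uniformly for bounded $z$. It converges in law to $\kappa N+G$ for $Y'$, and to $\kappa(N+\mu)+G$ for $Y$.

Finally, $W$ is a decreasing function of the score, and this function does not depend on $X$. The limit laws have continuous, strictly increasing distribution functions. So the calibrated threshold for $W$ tends to $q$ in probability, and $\mathrm{Size}\to\Psi(\kappa)$.

#### Part (b)

The difficulty is that arbitrary radii can make the balls dependent. We show that they become nearly independent once most of the test point is revealed.

**Step 1: Coordinates.** Represent the test point as $(z,\Gamma)$ with $\Gamma\sim\mathcal N(0,I_{d-1})$, and fix $z$. Represent sample $k$ as $(s_k,\Gamma_k)$, and put $\omega_k=\Gamma_k/|\Gamma_k|$ and $\beta_k=s_k/|\Gamma_k|$. Ball $k$ contains the test point exactly when

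$$\beta_kz+\langle\Gamma,\omega_k\rangle\ge t_kV,\qquad V=\sqrt{(z^2+|\Gamma|^2)/d},$$

for some $t_k\in[-\infty,\infty]$ independent of the test point. By union bounds, w.h.p. for all $k\ne l$,

$$|\langle\omega_k,\omega_l\rangle|\le3\bar c,\qquad |\Gamma_k|\sim\sqrt d,\qquad s_k^2+\langle\Gamma,\omega_k\rangle^2\le(2+o(1))\log K.$$

It follows that

$$|\beta_k|\le2\bar c,\qquad |\beta_k\langle\Gamma,\omega_k\rangle|\le\kappa+o(1).\tag{13}$$

We may clip each $t_k$ to $[-2\sqrt{\log K},2\sqrt{\log K}]$, since w.h.p. this changes no membership.

Let $\delta=d^{-3/8}$, and write $\Gamma=\sqrt{1-\delta}\,\Gamma'+\sqrt\delta\,\Gamma''$ with $\Gamma',\Gamma''$ independent and standard. Put

$$V'=\sqrt{\frac{(1-\delta)|\Gamma'|^2+\delta(d-1)}d},\qquad \zeta_k=\langle\Gamma'',\omega_k\rangle,$$

$$a_k=\frac{t_kV'-\sqrt{1-\delta}\,\langle\Gamma',\omega_k\rangle}{\sqrt\delta},\qquad b_k=\frac{\beta_k}{\sqrt\delta}=O(d^{-1/16}).$$

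Then $V-V'=O_P(\sqrt{\delta/d})$. Membership in ball $k$ becomes $\zeta_k\ge a_k-b_kz+e_k$, where $\max_k|e_k|\le d^{-1/5}$ w.h.p.

**Step 2: Only balls of small slope matter.** Fix $\eta>0$, and let

$$I=\{k:a_k\le d^{1/12},\ a_k|b_k|\le\kappa+\eta\}.$$

This set depends on neither $z$ nor $\Gamma''$. If the test point is covered, let $j$ be the first ball that covers it. The index $j$ is determined by $\Gamma$, the samples and the radii. Given these, $\zeta_j-\sqrt\delta\langle\Gamma,\omega_j\rangle$ has law $\mathcal N(0,1-\delta)$. So, outside an event of probability $o(1)$,

$$a_j\le\sqrt\delta\,|\langle\Gamma,\omega_j\rangle|+\log d=O(d^{1/16}).$$

By (13), this also gives $a_j|b_j|\le\kappa+o(1)$, and hence $j\in I$. Up to $o(1)$, the inclusion probability therefore lies between the probabilities of the two events

$$\{\zeta_k\ge a_k'\text{ for some }k\in I\},\qquad a_k'=a_k-b_kz\pm d^{-1/5}.$$

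**Step 3: Near independence.** Condition on the samples, the radii and $\Gamma'$, and apply (6) with $\bar r=3\bar c$. For $a\le2d^{1/12}$ we have $e^{-a^2/(2+2\bar r)}=O(d^{1/12})\,\bar\Phi(a)$.

If $\sum_{k\in I}\bar\Phi(a_k')\le1+\log d$, the error in (6) is thus $O(d^{-1/12}\log^2d)$. Otherwise, apply (6) to a subfamily whose sum lies in $[\log d,1+\log d]$. This shows that both terms on the left of (6), for the full family $I$, are $o(1)$. In either case, with $h=-\log\Phi$, the conditional probability of the event in Step 2 is

$$1-\exp\Big(-\sum_{k\in I}h(a_k')\Big)+o(1).$$

We have $|(\log h)'(a)|=\Phi'(a)/(\Phi(a)h(a))\le a_++2$. For $a\ge0$, this follows from $h\ge\bar\Phi$, $\Phi'/\bar\Phi\le a+1$ and $\Phi'/\Phi\le1$. For $a<0$, it follows from $h\ge\log2+a^2/2$ and $\Phi'/\Phi\le|a|+1$.

Put $\Lambda(z)=\sum_{k\in I}h(a_k-b_kz)$. The shifts $\pm d^{-1/5}$ change this sum by a factor $1+o(1)$. So the inclusion probability given $z$ is $\mathbb E[1-e^{-\Lambda(z)}]+o(1)$. Moreover, the definition of $I$ gives, w.h.p. for fixed $z_1,z_2$,

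$$\Lambda(z_1)\le\Lambda(z_2)\exp\big((\kappa+\eta+o(1))|z_1-z_2|\big).\tag{14}$$

**Step 4: The best possible profile.** Fix $\tau>0$, and let $z_0$ be the zero of the increasing function $w(z)=e^{\mu z-\mu^2/2}-\tau$. By (14), up to factors $1+o(1)$, the value $\Lambda(z)$ is at most $\Lambda(z_0)e^{(\kappa+\eta)(z-z_0)}$ where $w>0$, and at least this quantity where $w<0$. Integrating over $z$ gives

$$\limsup\,(\mathrm{Cover}-\tau\,\mathrm{Size})\le\sup_{A\ge0}\mathbb E\Big[w(N)\big(1-\exp(-Ae^{(\kappa+\eta)N})\big)\Big].$$

Since $x\mapsto\exp(-e^x)$ is 1-Lipschitz, we may let $\eta\to0$. The right side becomes

$$\sup_y\big[\Pr(\kappa(N+\mu)+G\ge y)-\tau\Pr(\kappa N+G\ge y)\big].$$

The density $g$ of $\kappa N+G$ is positive and log-concave, so $g(y-\kappa\mu)/g(y)$ is nondecreasing. Choose $\tau$ to be the value of this ratio at $q$. The supremum is then attained at $q$ and equals $1-\alpha-\tau\Psi(\kappa)$. Averaging over $X$ and using $\mathrm{Cover}\ge1-\alpha$ proves (b). ∎

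### A.3 Proof of Theorem 4.1

Absorb the tags into the responses. Absorb the independent randomness, together with one more uniform variable, into $X$. Condition (3) is preserved, and the radius becomes a function $R(X)$.

**Step 1: The input matters only through the radius.** Fix $y$. Let $V$ be the randomized probability integral transform of $D(y,\hat Y_1)$ under $\nu$, and put $b_x(a)=\Pr(V\le a\mid X=x)$. Then $\mathbb Eb_X(a)=a$, and (3) gives $\operatorname{Var}b_X(a)\le a^2(a^{-\gamma}-1)$.

Let $F(b)=1-(1-b)^K$ and $a(x,y)=\nu\{D(y,\cdot)\le R(x)\}$. The probability of including $y$ at input $x$ is $\pi(x,y)=F(b_x(a(x,y)))$.

Fix $\eta\in(0,1)$, and consider the grid $a_j=\min\{1,j\eta/K\}$ for $1\le j\le\lceil\eta^{-2}\rceil$. At each grid point,

$$\operatorname{Var}\big(Kb_X(a_j)\big)\le4\eta^{-2}\big((K/\eta)^\gamma-1\big)\to0.$$

So $|b_X(a_j)-a_j|\le\eta/K$ for all $j$, with probability tending to one uniformly in $y$. The function $b_X$ is monotone, and $F$ is monotone and $K$-Lipschitz. On this event, therefore,

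$$\sup_a|F(b_X(a))-F(a)|\le2\eta+e^{\eta-1/\eta}.$$

Since $\eta$ is arbitrary, $H(x,y)=F(a(x,y))$ satisfies $\mathbb E|\pi(X,Y')-H(X,Y')|\to0$.

**Step 2: The radius alone gives no gain.** Order the inputs by $R(x)$, and split them into $k$ consecutive bins of equal probability. Let $H_k(x,y)=h_i(y)$ be the average of $H(\cdot,y)$ over the bin $i$ that contains $x$. Since $H$ takes values in $[0,1]$ and is monotone in $R(x)$, we have $\mathbb E|H-H_k|\le1/k$. By Cauchy–Schwarz and (3),

$$\begin{aligned}|\mathrm{Cover}-\mathrm{Size}|=|\mathbb E(L-1)\pi|&\le\chi\sqrt{1/k+o(1)}+\sum_{i\le k}\mathbb E\Big|\int h_i\,dP_X-\int h_i\,d\nu\Big|\\&\le\chi\sqrt{1/k+o(1)}+k\sup_{a\in[0,1]}\sqrt{a^{2-\gamma}-a^2}.\end{aligned}$$

The last term tends to zero because $\gamma\to0$. Letting $k\to\infty$ proves the claim.

**Step 3: The examples.** In (a), let $a=\mathbb Eh(Y')>0$ and $w=\mathbb E[h(Y')Y']/a\in\mathbb R^r$. Jensen's inequality gives

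$$e^{|w|^2}\le\mathbb E\big[h(Y')e^{\langle w,Y'\rangle}\big]/a\le e^{|w|^2/2}/a.$$

So $|w|^2\le2\log(1/a)$. The left side of (3) equals $a^2(1+|w|^2/r)\le a^{2-2/r}$, and we may take $\gamma=2/r$.

In (b), two draws for the same input have correlation $\rho^2$. So (5) gives (3) with $\gamma=2\rho^2=2\mu^2/d$. ∎

### A.4 Proof of Theorem 4.2

**Step 1: Truncation.** The pair $(\hat Y_k,Y)$ is Gaussian with correlation $\rho^2$. Let $\tilde P_{\hat y}$ be the law of $Y$ given $\hat Y_k=\hat y$, and let $j(\hat y,y)=\log\frac{d\tilde P_{\hat y}}{d\nu}(y)$. Diagonalizing the covariance gives

$$j(\hat Y_k,Y)\overset{d}{=}-\tfrac d2\log(1-\rho^4)+\rho^2\sum_{i\le d}N_iN_i',\tag{15}$$

with independent standard normals $N_i,N_i'$. For $0<\lambda<1$, the sum has log-moment generating function $-\frac d2\log(1-\lambda^2)\le d\lambda^2/(2-2\lambda)$. So it exceeds $\sqrt{2dx}+x$ with probability at most $e^{-x}=\delta/K$.

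Intersect each ball $\mathcal B_k$ with $E_k=\{y:j(\hat Y_k,y)\le\iota\}$. This loses at most $\delta$ of coverage in total. It also ensures that

$$W_k:=\tilde P_{\hat Y_k}(\mathcal B_k\cap E_k)\le e^\iota\,\nu(\mathcal B_k).$$

**Step 2: One ball.** Condition on $\hat Y_k$ and its tag. Let $p(R)=\tilde P_{\hat Y_k}\{y\in E_k:D(y,\hat Y_k)\le R\}$. Put $V_k=p(D(Y,\hat Y_k))$ if $Y\in E_k$, and $V_k=\infty$ otherwise. Then $\Pr(V_k\le v\mid\hat Y_k)\le v$, and $Y\in\mathcal B_k\cap E_k$ implies $V_k\le W_k$.

Let $v_i=e^{-i\delta}$ and $\ell=\lceil x/\delta\rceil$, so that $v_\ell\le\delta/K$. For $0\le i<\ell$, put

$$\pi_{ki}=\Pr(v_{i+1}<W_k\le v_i\mid\hat Y_k).$$

Given $\hat Y_k$, the pair $(X,Y)$ is Gaussian with correlation $\rho/\sqrt{1+\rho^2}\le\rho$. Given also $X$, the variable $W_k$ is independent of $Y$ and its tag. Hence (5) yields

$$\Pr\big(v_{i+1}<W_k\le v_i,\ V_k\le v_i\mid\hat Y_k\big)\le(\pi_{ki}v_i)^{1/(1+\rho)}.$$

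**Step 3: All balls.** The event that some $V_k\le v_\ell$ has probability at most $\delta$. Also $\sum_i\mathbb E\pi_{ki}v_i\le e^\delta\,\mathbb EW_k$. A union bound and Hölder's inequality give

$$1-\alpha-2\delta\le\sum_{k,i}\mathbb E(\pi_{ki}v_i)^{1/(1+\rho)}\le(K\ell)^{\rho/(1+\rho)}\big(e^{\delta+\iota}\,\mathrm{Sum}\big)^{1/(1+\rho)}.$$

This is (4).

For (a), we have $\iota\to0$ and $(K\ell)^\rho\to e^{\kappa\mu}$ at fixed $\delta$. Then let $\delta\to0$.

For (b), inequality (4) gives $\mathrm{Size}\ge\mathrm{Sum}/K\ge(1-\rho^4)^{d/2}e^{-o(d)}$. Identity (15), with $\rho$ in place of $\rho^2$, describes $\log L(X,Y)$. So the set $\{y:\log L(X,y)\ge-\frac d2\log(1-\rho^2)-\sqrt{d/\alpha}\}$ has coverage at least $1-\alpha$, by Chebyshev's inequality. By Markov's inequality, its size is at most $(1-\rho^2)^{d/2}e^{\sqrt{d/\alpha}}$. This bounds $\mathrm{OPT}_\alpha$, and dividing the two estimates proves (b). ∎
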